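# Exact Conformal Prediction From Survey Data Under Arbitrary Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction for complex surveys is usually justified by treating the sample as independent, or by calibrating within one stratum. We show that neither step is needed. After suitably chosen sampled units are discarded, full conformal prediction with the ordinary survey weights has coverage exactly $1-\alpha$ for every learning algorithm. One discarded unit suffices for stratified samples drawn without replacement by the standard non-systematic unequal-probability methods, however small the strata. For an arbitrary design of size $n$, explicit rules attain an effective sample size of order $n/\eta$, where $\eta$ is a design effect computed from conditional inclusion probabilities. No prediction method improves this order in general. We also give a formula for the best effective sample size of conformal prediction under each design. When current outcomes are predicted from an earlier wave, the guarantee has no error term, provided that the unknown population shift and nonresponse lie in a specified class.

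## 1. Introduction

A national survey is often the only source from which an outcome can be predicted for a whole population. Lee, Jung and Hong (2026) study the case in which the outcome was recorded in an earlier wave and is needed now. Their work raises a basic question: under which sampling designs can survey data give informative prediction sets with finite-sample coverage, whatever model is fitted?

The difficulty is that a survey sample has visible structure, whereas conformal prediction needs the test unit to blend in. If two units are drawn at random from each stratum, an unsampled test unit belongs to the only stratum that now has three. A score that singles out this stratum makes survey-weighted full conformal prediction miss every such test unit, once the stratum's share of the weight is at most $\alpha$. The exact weights supplied by general theories (Prinster et al., 2024) put all their mass on those three units. The nonrandomized prediction set is then the whole outcome space for $\alpha<1/3$, regardless of the sample size.

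Earlier work restricts the design or the method. Wieczorek (2023) treats unequal-probability sampling with replacement and leaves sampling without replacement open. Luo (2026) obtains exact weights for Poisson and conditional Poisson samples, but confines stratified calibration to the test stratum. Bhattacharyya and Barber (2024) pool strata of independent observations for a fixed score, with a small coverage loss or a conservative correction. Dunn et al. (2023) and Lee, Barber and Willett (2023) require exchangeable clusters. Lee, Jung and Hong use a multinomial approximation and i.i.d. records within subgroups. Their coverage deficit is $O_p\{(\log n/n)^{1/d}\}$ with $d\ge3$ continuous covariates, and they list general designs and nonignorable nonresponse as open problems.

Our approach is to discard the sampled units that would give the test unit away. There are three main results. First, replacing one sampled unit by the test unit can reproduce the law of a genuine sample if and only if the design is negatively related. Second, every design admits exact conformal prediction with effective sample size at least $n/(18\eta)$. This is a finite-sample counterpart of the design-effect formula of Kish (1965), and it requires no symmetry, independence or negative dependence of the design. Third, we prove matching limits. In particular, first- and second-order inclusion probabilities do not determine whether informative prediction is possible.

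Several ingredients are borrowed. Validity given partial information is the principle of Barber and Tibshirani (2025), and our contribution is to construct partial information that keeps the sample large. A within-stratum swap appears in the proofs of Bhattacharyya and Barber, and Dunn et al. discard data by subsampling. Monotone couplings come from Poisson approximation (Barbour et al., 1992). The parameter $\eta$ is a form of $\ell_\infty$-independence (Kaufman et al., 2022). The linear program used for unknown shifts is that of Gibbs et al. (2025).

Section 2 gives background and Section 3 formulates the problem. Sections 4 and 5 contain the methods and their guarantees. All proofs are in the supplement.

## 2. Background

### 2.1 Weighted Conformal Prediction

We write weighted conformal prediction (Tibshirani et al., 2019) in terms of rejection probabilities. Fix $\alpha\in(0,1)$. Given scores $s_j$ and weights $\omega_j\ge0$ summing to one, let $t$ be the smallest value with $\sum_j\omega_j\mathbf 1\{s_j\le t\}\ge1-\alpha$. Define the *flags*

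$$
\phi_j=\mathbf 1\{s_j>t\}+\gamma\,\mathbf 1\{s_j=t\},\qquad\text{with }\gamma\in[0,1)\text{ chosen so that }\sum_j\omega_j\phi_j=\alpha. \tag{1}
$$

A candidate outcome is rejected with probability equal to the flag of the test unit. If its score is strictly the largest, it is rejected with certainty whenever its weight is at most $\alpha$. The largest weight therefore measures the resolution of the method.

### 2.2 Sampling Designs in Complex Surveys

A design is the law of a random subset $S$ of the frame $[N]$. We take $|S|=n$ fixed, conditioning on the realized size if necessary, and assume $\pi_j:=\mathbb P(j\in S)>0$ for all $j$. Write $B+j$ for $B\cup\{j\}$, and put

$$
\pi_B=\mathbb P(B\subseteq S),\qquad \pi_{k\mid B}=\mathbb P(k\in S\mid B\subseteq S).
$$

The set $B$ is *feasible* if $\pi_B>0$.

A design is *negatively related* (Barbour et al., 1992) if

$$
\mathbb E[f(S\setminus j)\mid j\in S]\le\mathbb E f(S\setminus j)\quad\text{for every } j\text{ and every increasing set function } f. \tag{2}
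$$

Negative association implies (2). For an arbitrary design, define

$$
\eta=1+\max_{j\notin B,\ B+j\text{ feasible}}\ \sum_{k\notin B+j}\big(\pi_{k\mid B+j}-\pi_{k\mid B}\big)_+ . \tag{3}
$$

Thus $\eta-1$ bounds the expected number of units that one sampled unit draws into the sample with it. For clusters of size $\bar m$, $\eta$ is about $\bar m$, which is Kish's design effect at intraclass correlation one. Table 1 gives examples, verified in Section S6.

**Table 1.** Sampling designs and their design effects. PSU stands for primary sampling unit.

| Design | Design effect |
|---|---|
| Simple random, conditional Poisson, Sampford or ordered pivotal sampling within independent strata | $\eta=1$, and (2) holds |
| Lattice sampling, stratified on $c$ factors at once | $\eta\le c$ |
| Cross-classified sampling of $n_1$ rows and $n_2$ columns | $\eta\le n_1+n_2-1$ |
| PSUs drawn as in the first row, then $\bar m$ persons per PSU by any method | $\eta\le\bar m$ |

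## 3. Exact Conformal Prediction for Complex Survey Data

### 3.1 Survey Framework and Assumptions

Unit $j$ carries a record $Z_j$, consisting of covariates, a response indicator and, for respondents, an outcome. All maps below are assumed measurable.

**Assumption 1 (Records).** The records are independent, have arbitrary laws $P_1,\dots,P_N$, and are independent of $S$.

The $P_j$ may be point masses. The assumption therefore covers every fixed finite population, with any pattern of similarity within clusters.

**Assumption 2 (Target population).** The test unit has a frame position $J$ and a complete record $Z_0$, with covariates $X_0$ and outcome $Y_0$. The pair $(J,Z_0)$ is independent of the survey, and

$$
\mathbb P(J=j,\ Z_0\in dz)=r_j(z)\,P_j(dz)
$$

for some functions $r_j\ge0$.

We observe $(J,X_0)$ and wish to cover $Y_0$. The *survey weight* of unit $j$ is $w_j=r_j(Z_j)/\pi_j$. Prediction within one wave under full response has $r_j=1/N$.

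In the two-wave model of Lee, Jung and Hong, $Nr_j$ vanishes for nonrespondents. For respondents it is the temporal density ratio divided by the response probability. In that model $J$ can be drawn uniformly from the frame units in the test person's demographic subgroup.

### 3.2 Problem Setup

A *discard rule* takes $(S,j)$ and, possibly at random but without using the records, returns a set $A$ with

$$
j\in A\subseteq S+j .
$$

Let $\mu_j(a)$ be the probability, over the design and the rule, that $A=a$ when $J=j$. The rule is *masking* if there is a function $\nu$ such that

$$
\pi_j\,\mu_j(a)=\nu(a)\qquad\text{for all } a\text{ and all } j\in a. \tag{4}
$$

Write $\mathbb E_\pi$ for expectation under the self-weighting target $\mathbb P(J=j)=\pi_j/n$. For this target, (4) says that $J$ is uniform on $A$ given $A$.

The *effective sample size* of a masking rule is the harmonic mean of $|A|$:

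$$
\frac1{n_{\rm eff}}:=\mathbb E_\pi\frac1{|A|}=\frac1n\sum_{a\ne\emptyset}\nu(a). \tag{5}
$$

Let $n^*$ be its maximum over masking rules. The rule $A=\{J\}$ is masking, so $1\le n^*\le n+1$. The problem is to find masking rules that keep many units.

## 4. Proposed Methods

**(a) Choice of the retained units.** We use one of three rules.

*Rule I (replacement).* Suppose that (2) holds. If $J\in S$, put $A=S$. Otherwise replace one sampled unit by $J$, chosen by the coupling in Section S2. In stratified simple random sampling, this is a uniformly chosen unit from the stratum of $J$.

The other two rules apply to every design. They reveal the units of $S$ in uniformly random order. After a set $B$ has been revealed, the next unit has law

$$
\kappa_B(k)=\frac{\pi_{k\mid B}}{n-|B|}\,\mathbf 1\{k\notin B\}.
$$

Both rules imitate $\kappa_{B+J}$, the law that would apply had the test unit been sampled. Put

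$$
m=\Big\lfloor \frac n{6\eta}\Big\rfloor,\qquad \varepsilon=\frac{3\eta}{2n},
$$

and return $\{J\}$ if $m=0$. Any upper bound may be used in place of $\eta$.

*Rule II (skipping).* Maintain an accepted set $B$ and a rejected set $D$, both initially empty. Accept the next unit $x$ with probability

$$
\min\{1,\ \kappa_{B+J}(x)/\kappa_{B\cup D}(x)\}.
$$

Stop when $B$ or $D$ has $m$ members. If $|D|=m$, return $\{J\}$. Otherwise return $B+J$ after the random thinning specified in Section S4.

*Rule III (stopping).* Let $\delta=d_{\rm TV}(\kappa_B,\kappa_{B+J})$. Accept the next unit $x$ with probability

$$
\frac{1-\varepsilon}{1-\delta}\,\min\{1,\ \kappa_{B+J}(x)/\kappa_B(x)\}.
$$

Stop at the first rejection or after $m$ acceptances. Keep each accepted unit independently with probability $1/2$, add $J$, and apply the thinning specified in Section S4.

**(b) Score functions.** For a candidate $y$, place the complete record with values $(X_0,y)$ at position $J$. Apply any algorithm to the records indexed by $A$ to obtain scores $(s_j)_{j\in A}$. The algorithm may use frame positions, weights and all outcomes, and it may select among any number of models. It is not told which position is $J$. No sample splitting is required.

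**(c) Construction of the prediction set.** Compute flags $\phi_j^y$ from (1), with $\omega_j$ proportional to $w_j$. If all weights vanish, set every flag to $\alpha$. With $U$ an independent uniform variable on $(0,1)$, output

$$
\widehat C=\{y:\phi_J^y\le U\}. \tag{6}
$$

**(d) Unknown shift and nonresponse.** Suppose we know only that $r=(r_j)$ is a nonnegative mixture of members $g=(g_j)$ of a class $\mathcal G$. Take nonnegative scores, and replace (1) by the minimum-norm solution of

$$
\max_{\phi\in[0,1]^A}\ \sum_{j\in A}\frac{s_j\phi_j}{\pi_j}
\quad\text{subject to}\quad
\sum_{j\in A}\frac{g_j(Z_j)}{\pi_j}(\phi_j-\alpha)\le0\ \text{ for all } g\in\mathcal G. \tag{7}
$$

The feasible set is compact and convex, and it contains $\phi\equiv\alpha$.

## 5. Theoretical Guarantee

The first theorem reduces exact inference to the construction of masking rules.

**Theorem 1 (Exact coverage).** *Under Assumptions 1 and 2, the following hold for every masking rule and every algorithm.*

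*(a) With the flags (1), $\mathbb P(Y_0\in\widehat C)=1-\alpha$. If all survey weights are at most $\bar w$, then at $y=Y_0$,*

$$
\mathbb E\max_{j\in A}\omega_j\le n\bar w/n_{\rm eff}.
$$

*(b) With the flags (7), $\mathbb P(Y_0\in\widehat C)\ge1-\alpha$ whenever $r$ is a nonnegative mixture of members of $\mathcal G$. Equality holds if $\mathcal G$ is a linear space containing $r$.*

The members of $\mathcal G$ may depend on the outcome. Part (b) thus allows nonignorable nonresponse within the chosen class.

The next theorem identifies the designs for which exactness costs a single unit.

**Theorem 2 (Replacement of one unit).**

*(a) There is a discard rule with $\mu_j(a)=\mathbb P(S=a\mid j\in S)$ for all $j$ and $a$ if and only if the design is negatively related. Such a rule is masking and has $|A|=n$.*

*(b) Suppose that the design is negatively related, that $\pi_j$ is one of the covariates, and that the flags are computed symmetrically from the records alone. Let $\widehat C_k$ be the set (6) obtained by replacing sampled record $k$ with the test record. Then $\bigcup_{k\in S}\widehat C_k$ has coverage at least $1-\alpha$ in both cases of Theorem 1.*

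*(c) For successive (draw-by-draw) probability-proportional-to-size sampling within strata, the coverage statements of Theorem 1 hold with $|A|=n$. The rule replaces the last unit drawn in the stratum of an unsampled test unit, and uses the weights given in Section S2.*

The set in (b) needs neither $J$, the coupling, nor stratum identifiers. Parts (a) and (c) settle the without-replacement case left open by Wieczorek (2023) for these sampling methods.

Our main result removes every restriction on the design.

**Theorem 3 (Arbitrary designs).** *For every design, Rules II and III are masking. Each runs in time polynomial in $N$, given $O(n^2)$ evaluations of the vectors $(\pi_{k\mid B})_k$. Moreover:*

*(a) Rule II has*

$$
n_{\rm eff}\ \ge\ \frac{n}{18\,\eta}.
$$

*(b) Rule III satisfies, for every $h:[N]\to[0,1]$,*

$$
\mathbb E_\pi\Big|\frac1{|A|}\sum_{j\in A}h_j-\frac1n\sum_{j=1}^N\pi_jh_j\Big|\le26\sqrt{\eta/n}.
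$$

Part (a) concerns resolution. Under the self-weighting target, a candidate with the strictly largest score is rejected with probability at least $1-18\eta/(n\alpha)$, by Markov's inequality.

Part (b) concerns accuracy. With $h_j=\mathbf 1\{s_j\le t\}$ for fixed scores, it shows that the retained units estimate the population score distribution at the rate of $n/\eta$ independent observations. The proof also shows that Rule III attains (a) up to a logarithmic factor.

**Theorem 4 (Optimality).** *Consider fixed finite populations and the self-weighting target.*

*(a) For every design,*

$$
\frac1{n^*}=\max_g\ \mathbb E_\pi\min_{B\subseteq S}g(J\mid B+J),
$$

*where $g(\cdot\mid a)$ ranges over probability vectors on $a$. Moreover, take any discard rule, any side information $V$ that includes $A$, and any normalized weights $\omega(V)$ on $A$. If (6) has coverage at least $1-\alpha$ for all scores that are functions of $V$, then $\mathbb E_\pi\max_j\omega_j\ge1/n^*$.*

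*(b) For every $\bar m$ dividing $n$, there is a design with $\eta\le\bar m$ and the following properties. Every prediction method that is valid for all populations satisfies, when all outcomes are zero,*

$$
\mathbb P(y\notin\widehat C\mid J\notin S)\le 4\alpha n/\bar m\qquad\text{for every } y\neq0.
$$

*Every estimator of a population proportion has worst-case mean absolute error at least $\frac17\sqrt{\bar m/n}$.*

*(c) For prime $n$, there are a design with the first- and second-order inclusion probabilities of simple random sampling, and a family of populations with $n$ outcome categories, with the following properties. Under simple random sampling, (6) with a suitable score has at most one element with probability tending to one. Under the other design, every valid method has $\mathbb E|\widehat C|\ge(1-\alpha)n-1$ on some population in the family.*

By (a), no choice of weights gives better resolution than the ordinary survey weights combined with the best masking rule. By (b), both orders in Theorem 3 are sharp, even among methods that are not conformal.

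In a heavily clustered survey, person-level masking discards most of the data. Applying Theorem 2 to whole PSUs avoids this, at the price of an inequality in place of exact coverage.

Let the units now be PSUs, with $n\ge3$. The record $Z_j$ lists the persons $(X_i,Y_i)$ sampled in PSU $j$ and their final weights $w_i\ge0$. Assume that each PSU has total weight at most $\bar W$, and that the weights are unbiased for the target law $Q$:

$$
\mathbb E\sum_{j\in S}\sum_{i\in Z_j}w_if(X_i,Y_i)=\int f\,dQ\qquad\text{for all } f\ge0.
$$

Let $s(\cdot\,;B)$ be any score trained on the PSUs in $B$. Let $t_B$ be the smallest $t$, or $\infty$ if there is none, such that

$$
\sum_{k\in B}\sum_{i\in Z_k}w_i\big(\mathbf 1\{s(X_i,Y_i;B\setminus k)>t\}-\alpha\big)+(1-\alpha)\bar W\le0. \tag{8}
$$

Put $C_B(x)=\{y:\min_{k\in B}s(x,y;B\setminus k)\le t_B\}$. This is a weighted jackknife-minmax set (Barber et al., 2021; Cohen et al., 2024).

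**Corollary 5 (Stratified multistage surveys).** *Suppose that the PSU records satisfy Assumption 1 and that the first-stage design is negatively related. Then $\bigcup_{k\in S}C_{S\setminus k}$ covers an independent draw from $Q$ with probability at least $1-\alpha$. The later sampling stages and the dependence within PSUs are arbitrary.*

We finish by comparing these results with Theorem 2 of Lee, Jung and Hong. Their bound has one error term for score selection and one for weight estimation. The first disappears here because selection takes place inside step (b).

The second disappears by Theorem 1(b). Under their condition (A3), with known bandwidths, $r$ is a nonnegative mixture of Gaussian kernels, each restricted to the respondents in one categorical cell. We take these kernels as $\mathcal G$. In their i.i.d. model one could also apply Gibbs et al. within each cell, but Theorem 1 does not require units in a cell to share a law.

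Protection against a whole class can widen the sets. If a single ratio fitted on independent data is used instead, coverage differs from $1-\alpha$ by at most the total variation distance between the fitted and true targets, as in Lei and Candès (2021).

## 6. Conclusion

Exact conformal prediction is available under every sampling design, with the ordinary survey weights and an arbitrary algorithm. It costs one unit under negative dependence and a factor of order $\eta$ in general.

The general rules are randomized, and they need the conditional inclusion probabilities and the frame position of the test unit. Their constants are not optimized. They give little for systematic sampling from a fixed list, where $\eta$ can be of order $n$. Prediction across waves still rests on Assumption 2 and a correctly specified class $\mathcal G$. We do not know whether a single rule attains both bounds of Theorem 3 without a logarithmic factor.

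## References

- Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.
- Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.
- Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
- Borcea, J., Brändén, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22.
- Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. *Scand. J. Statist.* 39.
- Cohen, K. M., Park, S., Simeone, O. and Shamai, S. (2024). Cross-validation conformal risk control. arXiv:2401.11974.
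- Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54.
- Dunn, R., Wasserman, L. and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.* 118.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.
- Kaufman, T., Kyng, R. and Soldà, F. (2022). Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. *SODA*.
- Kish, L. (1965). *Survey Sampling*. Wiley.
- Lee, C., Jung, S. and Hong, H. G. (2026). Predicting current outcomes from historical survey data with weighted conformal prediction. arXiv:2606.10563.
- Lee, Y., Barber, R. F. and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83.
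- Luo, P. (2026). GeoUniCP: Geographic conformal prediction whose validity follows the observation design. arXiv:2612.12519.
- Prinster, D., Stanton, S., Liu, A. and Saria, S. (2024). Conformal validity guarantees exist for any data distribution (and how to find them). arXiv:2405.06627.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Wieczorek, J. (2023). Design-based conformal prediction. arXiv:2303.01422.

---

# Supplement

## S1. Proof of Theorem 1

Let $Z_A^0$ denote the records indexed by $A$, with $Z_0$ at position $J$. On $\{J=j\}$, the set $A$ has law $\mu_j$ and is independent of all records. The record at position $j$ has sub-probability law $r_jP_j$ and is independent of the others. Hence, for bounded functions $\psi_j$,

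$$
\mathbb E\,\psi_J(A,Z^0_A)
=\sum_j\sum_{a\ni j}\mu_j(a)\,\mathbb E\big[r_j(Z_j)\psi_j(a,Z_a)\big]
=\sum_a\nu(a)\,\mathbb E\sum_{j\in a}w_j\,\psi_j(a,Z_a), \tag{S1}
$$

where the second equality uses (4).

The miscoverage probability is $\mathbb E\,\phi_J(A,Z_A^0)$. Apply (S1) with $\psi_j=\phi_j-\alpha$. Under (1), the inner sum is zero. Under (7), it is nonpositive, as is seen by integrating the constraints against the mixing measure. It is zero if both $r$ and $-r$ belong to $\mathcal G$. This proves the coverage statements.

Finally, take $\psi_j=\max_k\omega_k$. The inner sum becomes $\max_kw_k\le\bar w$, and (5) gives the remaining bound. ∎

## S2. Proofs of Theorem 2 and Corollary 5

**Theorem 2(a).** We use the theorem of Strassen (1965). Random subsets $B$ and $B'$ of a finite set can be coupled so that $B\subseteq B'$ if and only if $\mathbb Ef(B)\le\mathbb Ef(B')$ for all increasing $f$.

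Thus (2) holds exactly when, for each $j$, there is a coupling with $B\subseteq S\setminus j$ in which $B$ has the law of $S\setminus j$ given $j\in S$. From such a coupling, draw $B$ conditionally on $S\setminus j$ and return $A=B+j$. Conversely, a rule with the stated law provides the coupling $B=A\setminus j$.

For this rule $|A|=n$, and $\pi_j\mu_j(a)=\mathbb P(S=a)$ for all $j\in a$. This is (4).

**Theorem 2(b).** The set $A\setminus J$ is a subset of $S$ of size $n-1$, so it equals $S\setminus k$ for some $k\in S$. By symmetry of the flags, the set (6) equals $\widehat C_k$ for this $k$. It is therefore contained in the union.

**Theorem 2(c).** Consider one stratum, with size measures $\lambda_i$ and sample size $n_h$ smaller than the stratum. Successive sampling selects the $n_h$ smallest of independent keys $\zeta_i$ with distribution functions $G_i(t)=1-e^{-\lambda_it}$. Unrecorded keys can be drawn from their conditional law given the sample.

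If $j$ lies in this stratum, let $\tau$ be the $n_h$-th smallest key among the units other than $j$. Retain $j$ and the other units with keys below $\tau$, all of which were sampled. For $j\in a$ and $|a|=n_h$,

$$
\mathbb P(A=a,\tau\in dt\mid J=j)=\frac{\nu(a,dt)}{G_j(t)},\qquad
\nu(a,dt):=\prod_{i\in a}G_i(t)\ \mathbb P\Big(\min_{i\notin a}\zeta_i\in dt\Big).
$$

Here $\nu$ is the joint law of the stratum sample and the $(n_h+1)$-th smallest key. In every other stratum, retain the sample and let $\tau$ be that key. A fully enumerated stratum is retained with $\tau=\infty$.

By independence of the strata, (S1) holds with the product of the measures $\nu$, and with $\pi_j$ replaced by $G_j(\tau)$ evaluated in the stratum of $j$. Make the same replacement in the weights and in (7). The proof of Theorem 1 then applies unchanged. Conditioning on $\tau$ is the device used in priority sampling (Duffield et al., 2007). ∎

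**Corollary 5.** Define measures $Q_j$ by

$$
\int f\,dQ_j=\pi_j\,\mathbb E\sum_{i\in Z_j}w_if(X_i,Y_i),
$$

so that $Q=\sum_jQ_j$. For each $j$, use the coupling of Theorem 2(a). The union contains $C_{A\setminus j}$, which does not involve $Z_j$. The miscoverage probability is therefore at most

$$
\sum_j\pi_j\,\mathbb E\Big[\sum_{i\in Z_j}w_i\mathbf 1\{Y_i\notin C_{S\setminus j}(X_i)\}\Bigm| j\in S\Big]
=\mathbb E\sum_{j\in S}\sum_{i\in Z_j}w_i\mathbf 1\{\tilde s_i>t_{S\setminus j}\},
$$

where $\tilde s_i=\min_{k\in S\setminus j}s(X_i,Y_i;S\setminus\{j,k\})$ for $i\in Z_j$.

Let $j^*$ minimize $t_{S\setminus j}$, with minimum $t^*$. If $t^*=\infty$, the last sum vanishes. Otherwise, every person in a PSU $k\ne j^*$ satisfies $\tilde s_i\le s(X_i,Y_i;S\setminus\{j^*,k\})$, and PSU $j^*$ has weight at most $\bar W$. Then (8) with $B=S\setminus j^*$ gives

$$
\sum_iw_i\big(\mathbf 1\{\tilde s_i>t^*\}-\alpha\big)\le0,
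$$

where the sum runs over all sampled persons. In either case the missed weight is at most $\alpha\sum_iw_i$, whose expectation is $\alpha$. ∎

## S3. Useful Lemmas

The first lemma turns a one-sided bound into the identity (4).

**Lemma S1 (Thinning).** *Suppose that the sub-probabilities $\mu_j$ satisfy $\pi_j\mu_j(a)\le\bar\nu(a)$ for all $j\in a$. Put $f_i(a)=\pi_i\mu_i(a)/\bar\nu(a)$. Given $(a,j)$, keep $j$, and keep each other $i\in a$ independently with probability $f_i(a)$. The result satisfies (4) with*

$$
\nu(a')=\sum_{a\supseteq a'}\bar\nu(a)\prod_{i\in a'}f_i(a)\prod_{i\in a\setminus a'}\{1-f_i(a)\}. \tag{S2}
$$

*In particular, $\sum_{a'}\nu(a')\le\sum_a\bar\nu(a)$.*

*Proof.* For $j\in a'$, the probability of obtaining $a'$ is

$$
\sum_{a\supseteq a'}\mu_j(a)\prod_{i\in a'\setminus j}f_i(a)\prod_{i\in a\setminus a'}\{1-f_i(a)\}.
$$

Multiply by $\pi_j$ and use $\pi_j\mu_j(a)=\bar\nu(a)f_j(a)$. For each $a$, the products in (S2) sum to at most one over the nonempty $a'\subseteq a$. ∎

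**Lemma S2 (Effect of one unit).** *If $j\notin B$, $B+j$ is feasible and $|B|\le 2m-2$, then $d_{\rm TV}(\kappa_B,\kappa_{B+j})\le\varepsilon$.*

*Proof.* Since the sample size is fixed,

$$
\sum_{k\notin B+j}(\pi_{k\mid B}-\pi_{k\mid B+j})=1-\pi_{j\mid B}.
$$

By (3), the negative terms total at most $\eta-1$ in absolute value. The positive terms therefore total at most $\eta-\pi_{j\mid B}$. Also $\kappa_{B+j}(k)\ge\pi_{k\mid B+j}/(n-|B|)$ for $k\notin B+j$. Hence

$$
\sum_k\{\kappa_B(k)-\kappa_{B+j}(k)\}_+\le\frac{\pi_{j\mid B}+(\eta-\pi_{j\mid B})}{n-|B|}\le\frac{\eta}{2n/3}=\varepsilon,
$$

where we used $|B|\le2m\le n/3$. ∎

For a list $b=(b_1,\dots,b_l)$, write

$$
p(b)=\prod_{u=1}^l\kappa_{\{b_1,\dots,b_{u-1}\}}(b_u),\qquad
p_j(b)=\prod_{u=1}^l\kappa_{\{j,b_1,\dots,b_{u-1}\}}(b_u).
$$

**Lemma S3 (From lists to sets).** *Suppose that, for each $j$, a list of length $l$ has sub-probability law $\tilde p_j\le2p_j$. Let $\mu_j$ be the law of the set formed by the list and $j$. For $|a|=l+1$, put $\bar\nu_l(a)=2\pi_a/\binom{n-1}{l}$. Then*

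$$
\pi_j\mu_j(a)\le\bar\nu_l(a),\qquad \sum_a\bar\nu_l(a)=\frac{2n}{l+1}.
$$

*Moreover, $\pi_j\mu_j(a)/\bar\nu_l(a)$ is the average of $\tilde p_j(b)/\{2p_j(b)\}$ over the orderings $b$ of $a\setminus j$.*

*Proof.* For each of the $l!$ orderings, the product telescopes to

$$
p_j(b)=\frac{\pi_a}{\pi_j\,(n-1)\cdots(n-l)}.
$$

Thus $\bar\nu_l(a)=2\,l!\,\pi_jp_j(b)$, which gives the first and last claims. The total mass follows from $\sum_{|a|=l+1}\pi_a=\binom n{l+1}$. ∎

## S4. Proof of Theorem 3

If $m=0$, then $n<6\eta$ and $A=\{J\}$ satisfies both bounds. Assume $m\ge1$, and note that $m\varepsilon\le1/4$ and $m+1>n/(6\eta)$.

### S4.1 Rule II

**Step 1: One move.** Fix $J=j$. Given the history, the next unit has law $\kappa_{B\cup D}$. It equals $x$ and is accepted with probability

$$
\min\{\kappa_{B\cup D}(x),\kappa_{B+j}(x)\}\le\kappa_{B+j}(x). \tag{S3}
$$

In particular, $j$ is never accepted and $B+j$ stays feasible.

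The next unit equals $x$ and is rejected with probability $\{\kappa_{B\cup D}(x)-\kappa_{B+j}(x)\}_+$. Pass from $B\cup D$ to $B$, and then to $B+j$, one unit at a time. Lemma S2 gives

$$
\sum_x\{\kappa_{B\cup D}(x)-\kappa_{B+j}(x)\}_+\le(|D|+1)\,\varepsilon. \tag{S4}
$$

**Step 2: Summing over histories.** Call the sequence of accept and reject decisions the *pattern*. A successful pattern has $k<m$ rejections, and a failing pattern has $k=m$.

A pattern is determined by the number of acceptances preceding each rejection. These numbers form a nondecreasing sequence in $\{0,\dots,m-1\}$. There are therefore $\binom{m+k-1}{k}$ patterns with $k$ rejections, and

$$
\binom{m+k-1}{k}\,k!\,\varepsilon^k\le(2m\varepsilon)^k\le2^{-k}\qquad(k\le m). \tag{S5}
$$

By (S4), each failing pattern has probability at most $m!\,\varepsilon^m$. Hence failure has probability at most $2^{-m}$.

By (S3) and (S4), a given successful pattern with $k$ rejections occurs together with the accepted list $b$ with probability at most $p_j(b)\,k!\,\varepsilon^k$. Summing with (S5) shows that the law $\tilde p_j$ of the list on success satisfies $\tilde p_j\le2p_j$.

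**Step 3: Masking.** On success, apply Lemma S1 with $\bar\nu=\bar\nu_m$, as Lemma S3 permits. Failure adds mass only to singletons, for which (4) imposes no constraint. The rule is therefore masking, and

$$
\frac1{n_{\rm eff}}\le\frac2{m+1}+2^{-m}\le\frac3{m+1}\le\frac{18\eta}{n}.
$$

**Step 4: Computation.** The probabilities $f_i(a)$ are sums over exponentially many histories. As in pseudo-marginal methods (Andrieu and Roberts, 2009), it suffices to simulate a coin with this success probability.

Order $a\setminus i$ uniformly at random as $b$. Select each successful pattern with $k$ rejections with probability $k!\,\varepsilon^k/2$. These probabilities sum to at most one by (S5), and the coin shows tails with the remaining probability. Starting from empty $B$ and $D$, follow the selected pattern.

- At an acceptance, let $x$ be the next entry of $b$. Add it to $B$ with probability $\min\{1,\kappa_{B\cup D}(x)/\kappa_{B+i}(x)\}$. Otherwise show tails.
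- At a rejection, add one unit to $D$, choosing $x$ with probability $\{\kappa_{B\cup D}(x)-\kappa_{B+i}(x)\}_+/\{(|D|+1)\varepsilon\}$. These probabilities sum to at most one by (S4). With the remaining probability, show tails.

The coin shows heads if the pattern is completed. The denominators at rejections cancel $k!\,\varepsilon^k$, and those at acceptances multiply to $p_i(b)$. Given $b$, heads therefore has probability $\tilde p_i(b)/\{2p_i(b)\}$. By Lemma S3, its overall probability is $f_i(a)$. We need $m$ independent coins, each taking at most $2m$ moves. ∎

### S4.2 Rule III

**Step 1: The accepted list.** Put $\delta_{B,j}=d_{\rm TV}(\kappa_B,\kappa_{B+j})$, which is at most $\varepsilon$ by Lemma S2. Then

$$
\tilde\kappa_{B,j}=\frac{\min(\kappa_B,\kappa_{B+j})}{1-\delta_{B,j}}
$$

is a probability vector. The next unit equals $x$ and is accepted with probability $(1-\varepsilon)\tilde\kappa_{B,j}(x)$.

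Each move is thus a rejection with probability exactly $\varepsilon$. The number $L$ of acceptances has a law that does not depend on $j$, and $\mathbb P(L=l)\le\varepsilon$ for $l<m$. It suffices to verify (4) conditionally on $L=l$, and we condition on this event until Step 6.

The accepted list has law

$$
\tilde p_j(b)=\prod_{u=1}^l\tilde\kappa_{\{b_1,\dots,b_{u-1}\},j}(b_u)\le(1-\varepsilon)^{-m}p_j(b)\le2p_j(b).
$$

**Step 2: Masking and computation.** Let $\mu_j$ be as in Lemma S3. Let $A'$ consist of $J$ and the accepted units that survive the halving, and let $\mu'_j$ be its law. For $j\in a'$,

$$
\pi_j\mu'_j(a')=2^{-l}\sum_{a\supseteq a'}\pi_j\mu_j(a)\le\bar\nu'(a'):=2^{-l}\sum_{a\supseteq a'}\bar\nu_l(a),
\qquad \sum_{a'}\bar\nu'(a')\le\frac{4n}{l+1}. \tag{S6}
$$

Apply Lemma S1 with $\bar\nu'$ to obtain the masking set $A$.

To simulate the coin for $i\in a'$, extend $a'$ to a set $a$ of size $l+1$ by successive draws from $\kappa$. This selects $a$ with probability proportional to $\pi_a$. Order $a\setminus i$ uniformly as $b$, and show heads with probability $\tilde p_i(b)/\{2p_i(b)\}$, which is an explicit product. By Lemma S3 and (S6), heads has probability $f_i(a')$. Use independent extensions for different $i$.

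**Step 3: The list carries little information about $h_J$.** Center $h$, so that $|h_j|\le1$ and $\sum_j\pi_jh_j=0$. For a list $b$ with underlying set $B$ and $p(b)>0$, put

$$
\rho_b(j)=\frac{\pi_j}{n}\,\frac{\tilde p_j(b)}{p(b)},\qquad H(b)=\sum_jh_j\,\rho_b(j).
$$

The revealed sequence is exchangeable, so

$$
\frac{\pi_j}n\,p_j(b)=p(b)\,\kappa_B(j),\qquad \kappa_B(j)\,\kappa_{B+j}(x)=\kappa_B(x)\,\kappa_{B+x}(j).
$$

The first identity gives $\rho_b(j)\le2\kappa_B(j)$. By the second, appending $x$ to the list multiplies a nonzero $\rho_b(j)$ by

$$
\frac{\tilde\kappa_{B,j}(x)}{\kappa_B(x)}=\frac{\min\{1,\kappa_{B+x}(j)/\kappa_B(j)\}}{1-\delta_{B,j}}.
$$

This factor differs from one by at most $\{1-\kappa_{B+x}(j)/\kappa_B(j)\}_++2\varepsilon$. Therefore

$$
|H(b,x)-H(b)|\le2\{d_{\rm TV}(\kappa_B,\kappa_{B+x})+2\varepsilon\}\le6\varepsilon.
$$

Under $p$, the process $H$ is a linear combination of likelihood ratios. It is thus a martingale, and it starts at zero. Orthogonality of its increments gives $\sum_bp(b)|H(b)|\le6\varepsilon\sqrt l$.

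The set $A'\setminus J$ is obtained from the list by independent randomization. Hence, for every set function $\psi$ with $|\psi|\le1$,

$$
\big|\mathbb E_\pi[h_J\,\psi(A'\setminus J)]\big|\le6\varepsilon\sqrt l. \tag{S7}
$$

**Step 4: Inserting the test unit.** For $|a|=l+1$, let $T$ be a uniformly random subset of $a$, and put

$$
\Delta_j(a)=\mathbb E[\psi(T)\mid j\in T]-\mathbb E[\psi(T)\mid j\notin T].
$$

The signs $2\cdot\mathbf 1\{j\in T\}-1$ are orthonormal. Bessel's inequality gives $\sum_j\Delta_j(a)^2\le4$, so $\sum_j|\Delta_j(a)|\le2\sqrt{l+1}$. By Lemma S3,

$$
\big|\mathbb E_\pi[h_J\{\psi(A')-\psi(A'\setminus J)\}]\big|
\le\frac1n\sum_a\bar\nu_l(a)\sum_{j\in a}|\Delta_j(a)|\le\frac4{\sqrt{l+1}}. \tag{S8}
$$

Choose $\psi(a')$ to be the sign of $\sum_{i\in a'}f_i(a')h_i$. Adding (S7) and (S8) yields

$$
\frac1n\sum_{a'}\bar\nu'(a')\Big|\sum_{i\in a'}f_i(a')h_i\Big|=\mathbb E_\pi[h_J\psi(A')]\le6\varepsilon\sqrt l+\frac4{\sqrt{l+1}}. \tag{S9}
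$$

**Step 5: The final thinning.** Under the self-weighting target, $\mathbb P(A=a)=|a|\,\nu(a)/n$. Let $\xi_i$ be independent Bernoulli variables with means $f_i(a')$. By (S2),

$$
\mathbb E_\pi\Big|\frac1{|A|}\sum_{i\in A}h_i\Big|=\frac1n\sum_{a'}\bar\nu'(a')\,\mathbb E\Big|\sum_{i\in a'}\xi_ih_i\Big|.
$$

The inner sum has standard deviation at most $\frac12\sqrt{l+1}$. By (S6) and (S9), the right side is at most $6\varepsilon\sqrt l+6/\sqrt{l+1}$.

**Step 6: Averaging over $L$.** We have $\mathbb E(L+1)^{-1/2}\le2\varepsilon\sqrt m+(m+1)^{-1/2}$. The unconditional error is therefore at most

$$
18\,\varepsilon\sqrt m+\frac6{\sqrt{m+1}}\le\Big(\frac{27}{\sqrt6}+6\sqrt6\Big)\sqrt{\frac\eta n}\le26\sqrt{\frac\eta n}.
$$

Finally, (S6) gives $1/n_{\rm eff}\le4\varepsilon(1+\log m)+4/(m+1)$, which is the logarithmic bound mentioned after Theorem 3. ∎

## S5. Proof of Theorem 4

**(a)** For any discard rule, the largest probability of guessing $J$ from $A$ is

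$$
\Gamma=\max_g\mathbb E_\pi\,g(J\mid A)=\frac1n\sum_a\max_{j\in a}\pi_j\mu_j(a).
$$

For a masking rule, $\Gamma=1/n_{\rm eff}$. Lemma S1 with $\bar\nu(a)=\max_{j\in a}\pi_j\mu_j(a)$ turns any rule into a masking rule with $1/n_{\rm eff}\le\Gamma$. Hence $1/n^*$ is the minimum of $\Gamma$ over all discard rules.

The payoff $\mathbb E_\pi g(J\mid A)$ is bilinear in the rule and in $g$, and both range over polytopes. The minimax theorem allows us to exchange the minimum and the maximum. For fixed $g$, the best rule chooses $B\subseteq S$ to minimize $g(J\mid B+J)$. This proves the formula.

For the second claim, put $\rho_j=\mathbb P(J=j\mid V)$ and use the scores $s_j=\mathbf 1\{\rho_j>\omega_j\}$. If $\rho=\omega$, the miscoverage given $V$ is $\alpha$. Otherwise (1) assigns a flag $\phi'$ to score one and a strictly smaller flag $\phi''$ to score zero. The miscoverage given $V$ is then

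$$
\sum_j\rho_j\phi_j=\alpha+(\phi'-\phi'')\,d_{\rm TV}(\rho,\omega)>\alpha.
$$

Validity thus forces $\omega=\rho$ almost surely. Since $V$ includes $A$, we obtain $\mathbb E_\pi\max_j\omega_j\ge\Gamma\ge1/n^*$.

**(b)** Put $K=n/\bar m$, and draw $K$ of $2K$ clusters of size $\bar m$ by simple random sampling. Then $\eta\le\bar m$ by Table 1.

Consider the population in which one cluster $c$ has outcome $y$ and all other outcomes are zero. When $c$ is unsampled, the method receives the same input as under the all-zero population. Validity therefore implies that, under the all-zero population,

$$
\mathbb P(y\notin\widehat C,\ J\in c,\ J\notin S)\le\alpha.
$$

Sum over the $2K$ clusters and divide by $\mathbb P(J\notin S)=1/2$ to get the first claim.

For the second, give the clusters independent fair $0$–$1$ values. Given the sample, the population proportion is a constant plus $\Sigma/(4K)$, where $\Sigma$ is a sum of $K$ independent signs. By symmetry, every estimator has mean absolute error at least $\mathbb E|\Sigma|/(4K)$. Hölder's inequality gives

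$$
\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{K/3}.
$$

The claim follows because $4\sqrt3<7$.

**(c)** Take the frame $\mathbb F_n^2$, and let $S$ be a uniformly random affine line. There are $n(n+1)$ lines. Each point lies on $n+1$ of them, and each pair of points lies on exactly one. Thus $\pi_j=1/n$ and $\pi_{\{j,k\}}=1/\{n(n+1)\}$, as in simple random sampling of $n$ units from $n^2$.

Let the outcomes be the values of an affine function $\mathbb F_n^2\to\mathbb F_n$. If this function is uniformly random and $J\notin S$, then $Y_0$ is uniform given the data. Every valid method therefore satisfies

$$
1-\alpha\le\frac1n+\frac{\mathbb E|\widehat C|}n
$$

on average over the family, and hence for some member of it.

Under simple random sampling, use Rule I. Give a record score one if the other records in $A$ fit exactly one affine function and this record disagrees with it. Give it score zero otherwise. The probability that some $n-2$ sampled points are collinear is at most $\binom n2n^{-(n-4)}$, which tends to zero. Outside this event, a wrong candidate gives score one to the test unit and to no other unit. It is then rejected as soon as $1/n\le\alpha$. ∎

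## S6. The Bounds in Table 1

The designs in the first row are strongly Rayleigh (Borcea et al., 2009; Brändén and Jonasson, 2012). This property is preserved by independent unions and by conditioning on $B\subseteq S$, and it implies negative association (Borcea et al., 2009). Hence (2) holds and every term in (3) vanishes.

In lattice sampling, $S$ is a uniformly random set of $n$ cells of $[n]^c$, no two of which share a level of any factor. Put $v=n-|B|$. Adding $j$ raises the probability only of the $(v-1)^c$ cells that remain available. For $v\ge2$, each rises from $v^{1-c}$ to $(v-1)^{1-c}$. The total increase is $(v-1)\{1-(1-1/v)^{c-1}\}\le c-1$.

In cross-classified sampling, $S$ is the product of independent simple random samples of rows and columns. Adding $j$ can raise probabilities only in its own row and column. These contain $n_1+n_2-2$ other sampled units.

In the multistage design, the subsamples are independent of each other and of the first stage. The first stage remains negatively correlated after conditioning, so adding $j$ raises no probability outside its own PSU. That PSU contains $\bar m-1$ other sampled persons. ∎
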